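# Bayesian Optimization with Random Grid Search: A Short Proof of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) picks each query by maximizing an acquisition function, often over nothing more than a set of random candidates. Kim, Liu and Chen (2025) proved that, with $t$ uniform candidates in round $t$, GP-UCB and GP-TS keep their usual regret bounds up to an additive $\tilde{\mathcal O}(T^{(d-1)/d})$. We give a short, self-contained proof of this result. For Thompson sampling, we write down the usual UCB inequality and add a multiple of its positive part. This handles optimistic and non-optimistic rounds together and replaces the analysis of saturated points. For the grid, a volume computation at the maximizer replaces the fill-distance estimate and gives a slightly better bound. The same argument also yields the two bounds of Kim, Liu and Chen for general inexact solvers.

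## 1 Introduction

Bayesian optimization seeks the maximum of an unknown function $f$ from a sequence of noisy evaluations. In round $t$, a Gaussian process (GP) model of the data defines an acquisition function $\alpha_t$, and the next query is

$$x_t\in\operatorname*{argmax}_{x\in\mathcal X_t}\alpha_t(x)$$

for a candidate set $\mathcal X_t$. In GP-UCB, $\alpha_t$ is an upper confidence bound (Srinivas et al., 2010). In GP Thompson sampling (GP-TS), it is a posterior sample (Chowdhury and Gopalan, 2017). Maximizing over the whole domain is rarely feasible, and drawing $\mathcal X_t$ at random is a cheap substitute.

### 1.1 Random Grid Search and Its Analysis

The main result of Kim et al. (2025, Theorems 7 and 8) is that $t$ uniform points in round $t$ suffice. In dimension $d$, with maximum information gain $\gamma_T$, the cumulative regret is with high probability

$$
\begin{aligned}
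\mathcal O\big(\gamma_T\sqrt T\big)+\tilde{\mathcal O}\big(T^{\frac{d-1}{d}}\big)&\quad\text{for GP-UCB},\\
\mathcal O\big(\gamma_T\sqrt{T\log T}\big)+\tilde{\mathcal O}\big(T^{\frac{d-1}{d}}\big)&\quad\text{for GP-TS}.
\end{aligned}\tag{1}
$$

Their proof quotes a confidence bound, a bound on summed posterior deviations, and an estimate for the fill distance of random points. GP-TS then takes five more definitions and seven more lemmas, four of them quoted. The extra work arises because a sample can underestimate $f$ at a good point that is never queried. We therefore ask:

> Can the GP-UCB argument be applied to every round of GP-TS, without changing the algorithm?

We show that it can. Table 1 compares our argument with earlier ones.

### 1.2 Related Works

**Saturated points.** Agrawal and Goyal (2013) call an action saturated when its gap exceeds a multiple of its width. They show that an unsaturated action is played with constant probability, and compare the played action with the least uncertain unsaturated one. Chowdhury and Gopalan (2017) carried this method over to kernels, and Kim et al. (2025) follow them. It remains in use (Roy et al., 2026).

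**Probability of optimism.** The shortest earlier arguments that we know for the unmodified algorithm descend from Abeille and Lazaric (2017), notably the master theorem of Janz et al. (2024). They bound from below the probability $p$ that the sample is both optimistic and concentrated. They then bound the regret by $1/p$ times a conditional expected width, and convert expected widths into realized ones. Russo (2019) bounds expected regret in a related way, using a second independent sample. Kitamura et al. (2026) avoid the probability of optimism by changing the algorithm, but still need the conversion step.

Our proof has no joint event to bound from below, no auxiliary sample or parameter, and no expectation over the played point. It does use one supermartingale for the sampling noise. That process involves one scalar Gaussian per round and does not refer to any confidence event.

| Analysis | Treatment of non-optimistic rounds | Width in the one-round bound |
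|---|---|---|
| Agrawal and Goyal; Chowdhury and Gopalan; Kim et al. | saturated points | conditional expectation |
| Abeille and Lazaric; Janz et al. | division by the probability of optimism | conditional expectation |
| Kitamura et al. | modified algorithm | conditional expectation |
| This paper | positive part of the UCB inequality | realized |

*Table 1: Frequentist analyses of Thompson sampling.*

**Ideas we reuse.** Lemmas 9 and 10 and their proofs are known (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011; Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017). We include them so that no bandit result is taken on trust. Inequality (5) is standard on optimistic rounds. For example, Wang et al. (2026) use it there, with the best grid point as comparator, to bound noiseless simple regret. Viewing exploration as a random multiple of the width follows Vaswani et al. (2020). Comparing expected positive parts of shifted Gaussians is familiar from the analysis of expected improvement (Bull, 2011). The volume computation in Lemma 11 is the classical one for random search (see Bergstra and Bengio, 2012).

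### 1.3 Our Contributions

- We reduce the analysis of GP-TS to a scalar statement, Lemma 3, whose proof takes a few lines. To our knowledge this reduction is new.
- We prove both bounds in (1) for the original algorithms and parameters. The grid term has no logarithmic factor when $d\ge2$, and depends only logarithmically on the failure probability.
- We derive the two bounds for general inexact solvers (Kim et al., 2025, Theorems 3 and 4) from the same inequality. The proof shows that the enlarged sampling variance in the second of these is unnecessary.

## 2 Preliminaries

### 2.1 Problem Setup and Notations

The domain is $\mathcal X=[-b,b]^d$, with diameter $D=2b\sqrt d$. Let $\mathcal H_k$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal X$.

**Assumption 1.** The kernel is squared-exponential or Matérn with $\nu\ge2$, and $k(x,x)\le1$. The objective satisfies $\|f\|_{\mathcal H_k}\le B$, where $B>0$.

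It follows that $|f|\le B$. Moreover, $f$ is Lipschitz. Indeed, the spectral density $\Lambda$ of $k$ is either Gaussian or of order $\|\omega\|^{-2\nu-d}$ at infinity (Rasmussen and Williams, 2006, Section 4.2). Hence $L^2:=B^2\int\|\omega\|^2\Lambda(\omega)\,d\omega$ is finite, and

$$
\begin{aligned}
|f(x)-f(x')|^2&\le B^2\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H_k}^2\\
&=2B^2\int\big(1-\cos\langle\omega,x-x'\rangle\big)\Lambda(\omega)\,d\omega\le L^2\|x-x'\|^2 .
\end{aligned}
$$

Querying $x_t$ returns $y_t=f(x_t)+\epsilon_t$. For some $R\ge0$ and all real $\lambda$, the noise satisfies

$$\mathbb E\big[e^{\lambda\epsilon_t}\mid x_1,\dots,x_t,\epsilon_1,\dots,\epsilon_{t-1}\big]\le e^{\lambda^2R^2/2}.$$

Fix a maximizer $x^*$ of $f$, a horizon $T\ge2$ and $\delta\in(0,1)$. Write $f^*=f(x^*)$ and

$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

We use $y_+=\max(y,0)$. The notation $\mathcal O$ treats $\delta$ and the problem parameters as constants, and $\tilde{\mathcal O}$ also hides logarithms of $T$.

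### 2.2 GP-UCB and GP-TS Algorithms

Let $K_t=[k(x_i,x_j)]_{i,j\le t}$, $k_t(x)=[k(x_i,x)]_{i\le t}$ and $Y_t=[y_i]_{i\le t}$. The run starts from the centered prior, and the posterior mean and variance are

$$\mu_t(x)=k_t(x)^\top(K_t+\tau I)^{-1}Y_t,\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\tau I)^{-1}k_t(x)\le1 .$$

Kim et al. (2025) do not fix $\tau$, but rely on a confidence bound that Chowdhury and Gopalan (2017, Theorem 2) state for $\tau=1+2/T$. We allow every $\tau\ge1$; for smaller values, see Remark 7. Put $\gamma_0=0$ and

$$\gamma_t=\max_{x_1,\dots,x_t\in\mathcal X}\tfrac12\log\det(I+K_t/\tau),\qquad \beta_t=B+R\sqrt{2\big(\gamma_{t-1}+1+\log(m/\delta)\big)} .$$

Here $m\ge1$ is any constant. The theorems of Kim et al. use $m\in\{1,2,3\}$. Both sequences are deterministic and nondecreasing, and $B\le\beta_T=\mathcal O(\sqrt{\gamma_T})$.

Both acquisition functions have the form

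$$\alpha_t(x)=\mu_{t-1}(x)+s_t(x)N_t(x),\qquad s_t=\beta_t\sigma_{t-1}.\tag{2}$$

Let $\mathcal F_{t-1}$ be generated by everything in the first $t-1$ rounds together with $\mathcal X_t$.

- In **GP-UCB**, $N_t\equiv1$.
- In **GP-TS**, each $N_t(x)$ with $x\in\mathcal X_t$ is standard normal given $\mathcal F_{t-1}$. The correlations between different points play no role below.

## 3 Regret bounds for random grid search

In this section, $x_t$ maximizes $\alpha_t$ over a grid of the following kind.

**Assumption 2.** The grids $\mathcal X_1,\mathcal X_2,\dots$ are independent, and $\mathcal X_t$ is an i.i.d. uniform sample of size $t$ from $\mathcal X$.

### 3.1 A one-round inequality

Let $z_t$ maximize $f$ over $\mathcal X_t$, with ties broken by a fixed rule, and put $\Delta_t=f(z_t)-f(x_t)$. Then

$$R_T=\sum_{t=1}^T\big(f^*-f(z_t)\big)+\sum_{t=1}^T\Delta_t,\qquad \Delta_t\ge0.\tag{3}$$

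The sign of $\Delta_t$ is essential. It is why we compare with the best grid point, and not with the one nearest to $x^*$.

Let $\mathcal E$ be the event that $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ on $\mathcal X$ for every $t$. On $\mathcal E$, equation (2) gives

$$f+s_t(N_t-1)\le\alpha_t\le f+s_t(N_t+1)\quad\text{on }\mathcal X_t.\tag{4}$$

Apply the lower bound at $z_t$ and the upper bound at $x_t$. Since $\alpha_t(z_t)\le\alpha_t(x_t)$,

$$\Delta_t+s_t(z_t)\big(N_t(z_t)-1\big)\le s_t(x_t)\big(N_t(x_t)+1\big).\tag{5}$$

For GP-UCB, this is the familiar bound $\Delta_t\le2s_t(x_t)$. For GP-TS, the term at $z_t$ has negative mean, and we have no direct control of the width $s_t(z_t)$. But $\Delta_t\ge0$, so (5) also bounds the *positive* values of that term. On average, a fixed multiple of these outweighs the negative values. The next lemma makes this precise.

**Lemma 3.** There is a universal constant $C_0$ with the following property. Let $(\mathcal F_t)$ be a filtration, and let $w>0$ and $p\in(0,1)$. Suppose that $w_t\in[0,w]$ is $\mathcal F_{t-1}$-measurable, and that $\xi_t$ is $\mathcal F_t$-measurable and standard normal given $\mathcal F_{t-1}$. Then, with probability at least $1-p$, all numbers $a_t,u_t\ge0$ that satisfy

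$$a_t+w_t(\xi_t-1)\le u_t\qquad(1\le t\le T)\tag{6}$$

also satisfy

$$\sum_{t=1}^Ta_t\le14\sum_{t=1}^Tu_t+C_0\,w\log(1/p).$$

### 3.2 Regret Bounds

Define

$$S_T=\sqrt{2(1+\tau)T\gamma_T},\qquad G_T=LD\Big(2\sum_{t=1}^Tt^{-1/d}+\log\frac5\delta\Big).$$

Then $G_T=\mathcal O(T^{(d-1)/d})$ for $d\ge2$, and $G_T=\mathcal O(\log T)$ for $d=1$. The following two theorems therefore give (1). All proofs are in Appendix A.

**Theorem 4.** If Assumptions 1 and 2 hold, then with probability at least $1-\delta$, random grid GP-UCB satisfies

$$R_T\le2\beta_TS_T+G_T=\mathcal O\big(\gamma_T\sqrt T\big)+G_T .$$

**Theorem 5.** Let $c=\sqrt{2\log(5T^2/\delta)}$. If Assumptions 1 and 2 hold, then with probability at least $1-\delta$, random grid GP-TS satisfies

$$R_T\le14(1+c)\beta_TS_T+C_0\beta_T\log\frac5\delta+G_T=\mathcal O\big(\gamma_T\sqrt{T\log T}\big)+G_T .$$

**Remark 6.** In the proof of Kim et al. (2025), the grid term carries a factor $1/\delta$. In $G_T$ the dependence on $\delta$ is additive and logarithmic. For grids of other deterministic sizes $n_t$, our proofs apply with $n_t^{-1/d}$ in place of $t^{-1/d}$, and with $\sum_{t\le T}n_t$ in place of $T^2$ in $c$.

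**Remark 7.** The condition $\tau\ge1$ enters only in the last line of the proof of Lemma 9. All results hold for $0<\tau<1$ if $R$ is replaced by $R/\sqrt\tau$ in $\beta_t$.

## 4 Regret bounds for general inexact solvers

Kim et al. (2025) also study solvers that return a point $x_t\in\mathcal X_t$ with

$$\alpha_t(x_t)\ge\tilde\eta_t\,\alpha_t^*,\qquad \alpha_t^*=\max_{x\in\mathcal X_t}\alpha_t(x)\ge0,$$

for given accuracies $\tilde\eta_t\in[0,1]$. Their measure of accumulated inaccuracy is $M_T=\sum_{t\le T}(1-\tilde\eta_t)$.

Inexact GP-UCB uses $\mathcal X_t=\mathcal X$. Inexact GP-TS uses the deterministic grids of Chowdhury and Gopalan (2017), which have size $\mathcal O(t^{2d})$ and satisfy $f^*-f(z_t)\le t^{-2}$. It requires $\tilde\eta_t>0$, and enlarges the width in (2) to $s_t=\beta_t\sigma_{t-1}+v_t$ with $v_t=(1/\tilde\eta_t-1)B$.

**Theorem 8.** If Assumption 1 holds, then each of the following holds with probability at least $1-\delta$.

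1. Inexact GP-UCB satisfies $R_T=\mathcal O\big(\gamma_T\sqrt T+M_T\sqrt{\gamma_T}\big)$.
2. Inexact GP-TS, with any deterministic $v_t\in[0,(1/\tilde\eta_t-1)B]$, satisfies $R_T=\mathcal O\big(\gamma_T\sqrt{T\log T}+M_T\sqrt{\gamma_T\log T}\big)$.

The largest choice of $v_t$ gives the statement of Kim et al. The choice $v_t=0$ shows that GP-TS need not know the accuracy of its solver.

## 5 Conclusion

The guarantees for GP-UCB and GP-TS, with a random grid or a general inexact solver, all follow from inequality (5). GP-UCB uses it directly, and GP-TS uses it together with its positive part. The only anti-concentration fact needed is $\mathbb E(\xi-1)_+>1/13$ for a standard normal $\xi$. The grid needs to come close to one maximizer, so no covering estimate is required.

## A Proofs of the Theoretical Statements

### A.1 Key Lemmas

We use two textbook inequalities:

- **Gaussian tail bound.** If $\xi$ is standard normal and $c\ge0$, then $\mathbb P(\xi>c)\le e^{-c^2/2}$.
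- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ stays below $1/p$ at all times with probability at least $1-p$.

**Proof of Lemma 3.** Since $a_t,u_t\ge0$, inequality (6) implies $w_t(\xi_t-1)_+\le u_t$. Adding 13 times this to (6) gives

$$a_t+w_t\psi(\xi_t)\le14u_t,\qquad\text{where }\psi(y)=(y-1)+13(y-1)_+ .\tag{7}$$

For a standard normal $\xi$,

$$\mathbb E(\xi-1)_+=(2\pi e)^{-1/2}-\mathbb P(\xi>1)=0.0833\ldots>\tfrac1{13},$$

so $\mathbb E\psi(\xi)>0$. The function $\lambda\mapsto\mathbb Ee^{-\lambda\psi(\xi)}$ is finite everywhere, equals $1$ at zero, and has negative derivative there. It is therefore at most $1$ on an interval $[0,1/C_0]$, which defines $C_0$.

As $w_t/w\in[0,1]$ is $\mathcal F_{t-1}$-measurable, the process $\exp\big(-\sum_{i\le t}w_i\psi(\xi_i)/(C_0w)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-p$,

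$$-\sum_{t=1}^Tw_t\psi(\xi_t)\le C_0\,w\log(1/p).$$

This event does not depend on $a_t$ or $u_t$. Summing (7) on it proves the lemma. ∎

The next two lemmas hold for any rule of choosing the queries.

**Lemma 9** (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017). $\mathbb P(\mathcal E)\ge1-\delta/e$.

*Proof.* Let $\Phi:\mathcal H_k\to\mathbb R^t$ be evaluation at $x_1,\dots,x_t$, so that $\Phi\Phi^*=K_t$. Put $V=\Phi^*\Phi+\tau I$ and $\epsilon=[\epsilon_i]_{i\le t}$. The identity $V^{-1}\Phi^*=\Phi^*(K_t+\tau I)^{-1}$ gives

$$\mu_t-f=V^{-1}(\Phi^*\epsilon-\tau f),\qquad \sigma_t^2(x)=\tau\big\langle k(\cdot,x),V^{-1}k(\cdot,x)\big\rangle .$$

By Cauchy–Schwarz for the inner product $\langle\cdot,V^{-1}\cdot\rangle$, and since $V\succeq\tau I$,

$$|\mu_t(x)-f(x)|\le\big(B+\sqrt{Q_t/\tau}\big)\sigma_t(x),\qquad Q_t=\epsilon^\top K_t(K_t+\tau I)^{-1}\epsilon .$$

If $R=0$, then $Q_t=0$ almost surely and we are done. Otherwise, let $g$ be a measurable centered GP with covariance $k/\tau$, independent of the run, and define

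$$W_t=\mathbb E_g\exp\sum_{i=1}^t\Big(\frac{\epsilon_i\,g(x_i)}{R}-\frac{g(x_i)^2}2\Big).$$

For each fixed $g$, the exponential is a supermartingale by the noise condition. By Tonelli's theorem, so is $W_t$, and $W_0=1$. For a scalar $Z\sim\mathcal N(0,\kappa)$ we have

$$\mathbb Ee^{aZ-Z^2/2}=(1+\kappa)^{-1/2}\exp\frac{\kappa a^2}{2(1+\kappa)} .$$

Applying this in an orthonormal eigenbasis of $K_t$ gives

$$W_t=\det(I+K_t/\tau)^{-1/2}\,e^{Q_t/(2R^2)}\ge e^{Q_t/(2R^2)-\gamma_t}.$$

By Ville's inequality, with probability at least $1-\delta/e$ we have $Q_t\le2R^2\big(\gamma_t+1+\log(1/\delta)\big)$ for all $t$. Since $\tau\ge1$, this gives $B+\sqrt{Q_t/\tau}\le\beta_{t+1}$. ∎

**Lemma 10** (Srinivas et al., 2010). $\sum_{t=1}^T\sigma_{t-1}(x_t)\le S_T$.

*Proof.* Taking a Schur complement gives

$$\det(I+K_t/\tau)=\det(I+K_{t-1}/\tau)\,\big(1+\sigma_{t-1}^2(x_t)/\tau\big).$$

Using $\log(1+y)\ge y/(1+y)$ and $\sigma_{t-1}\le1$, we obtain

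$$2\gamma_T\ge\sum_{t=1}^T\log\big(1+\sigma_{t-1}^2(x_t)/\tau\big)\ge\frac1{1+\tau}\sum_{t=1}^T\sigma_{t-1}^2(x_t).$$

The claim follows by Cauchy–Schwarz. ∎

The last lemma bounds the cost of the random grid.

**Lemma 11.** If Assumptions 1 and 2 hold, then $\sum_{t=1}^T\big(f^*-f(z_t)\big)\le G_T$ with probability at least $1-\delta/5$.

*Proof.* The variables $\rho_t=(f^*-f(z_t))/(LD)$ are independent and lie in $[0,1]$. For $r\in[0,1]$, the cube $(1-r)x^*+r\mathcal X$ is contained in $\mathcal X$, has relative volume $r^d$, and lies within distance $rD$ of $x^*$. If $\rho_t>r$, all $t$ grid points miss this cube. Hence

$$\mathbb E\rho_t\le\int_0^1(1-r^d)^t\,dr\le\int_0^\infty e^{-tr^d}dr=\Gamma(1+1/d)\,t^{-1/d}\le t^{-1/d}.$$

Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{\rho_t}\le\exp(2t^{-1/d})$. Markov's inequality applied to $\exp\sum_{t\le T}\rho_t$ finishes the proof. ∎

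### A.2 Random Grid GP-UCB

**Proof of Theorem 4.** The events of Lemmas 9 and 11 both hold with probability at least $1-\delta/e-\delta/5\ge1-\delta$. On them, (5) gives $\Delta_t\le2\beta_T\sigma_{t-1}(x_t)$. Substitute this into (3) and apply Lemma 10. ∎

### A.3 Random Grid GP-TS

**Proof of Theorem 5.** The first $T$ grids contain at most $T^2$ points in total. By a union bound, with probability at least $1-T^2e^{-c^2/2}=1-\delta/5$,

$$N_t(x)\le c\qquad\text{for all }t\le T\text{ and }x\in\mathcal X_t.\tag{8}$$

The point $z_t$ is $\mathcal F_{t-1}$-measurable, so Lemma 3 applies with

$$\xi_t=N_t(z_t),\qquad w_t=s_t(z_t),\qquad w=\beta_T,\qquad p=\delta/5 .$$

The event (8) and the events of Lemmas 3, 9 and 11 all hold with probability at least $1-\delta/e-3\delta/5\ge1-\delta$. On them, (5) implies (6) with $a_t=\Delta_t$ and $u_t=(1+c)\beta_T\sigma_{t-1}(x_t)$. Lemmas 3 and 10 now give

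$$\sum_{t=1}^T\Delta_t\le14(1+c)\beta_TS_T+C_0\beta_T\log\frac5\delta .$$

Substituting this into (3) proves the theorem. ∎

### A.4 General Inexact Solvers

**Proof of Theorem 8.** The decomposition (3) is unchanged. Inequality (4) still holds on $\mathcal E$, because $s_t\ge\beta_t\sigma_{t-1}$. Thus (5) holds once we add to its right side the solver's error

$$e_t=\alpha_t^*-\alpha_t(x_t),\qquad 0\le e_t\le(1-\tilde\eta_t)\alpha_t^* .$$

*Part 1.* Here $f(z_t)=f^*$. On $\mathcal E$, inequality (4) gives $\alpha_t^*\le B+2\beta_T\le3\beta_T$. Summing (5) and using Lemma 10,

$$R_T\le2\beta_TS_T+3\beta_TM_T .$$

*Part 2.* Let $J=\{t\le T:\tilde\eta_t\ge1/2\}$. At most $2M_T$ rounds lie outside $J$, and each has $\Delta_t\le2B$. For $t\in J$ we have $v_t\le2B(1-\tilde\eta_t)\le B$, and so $s_t\le2\beta_T$.

Now take $c=\sqrt{2\log\big(5\sum_{t\le T}|\mathcal X_t|/\delta\big)}=\mathcal O(\sqrt{\log T})$, so that (8) again holds with probability at least $1-\delta/5$. On $\mathcal E$ and (8), inequality (4) gives $\alpha_t^*\le3(1+c)\beta_T$ for $t\in J$. For these rounds, the right side of (5), including $e_t$, is therefore at most

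$$u_t=(1+c)\beta_T\big(\sigma_{t-1}(x_t)+5(1-\tilde\eta_t)\big).$$

Apply Lemma 3 with $\xi_t=N_t(z_t)$, $w=2\beta_T$ and $p=\delta/5$. Take $a_t=\Delta_t$ and $w_t=s_t(z_t)$ for $t\in J$, and $a_t=w_t=u_t=0$ otherwise. With probability at least $1-\delta/e-2\delta/5\ge1-\delta$, equation (3) and Lemma 10 yield

$$R_T\le\frac{\pi^2}6+4BM_T+14(1+c)\beta_T(S_T+5M_T)+2C_0\beta_T\log\frac5\delta .$$

Both bounds have the stated order. ∎

Kim et al. (2025) allow a constant to be added to $\alpha_t$, to make it nonnegative, before the accuracy is measured. This affects only the bound on $e_t$, where the constant is added to $\alpha_t^*$. A shift of the same order as our bounds on $\alpha_t^*$ therefore changes only the constant factors in Theorem 8.
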